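# Sparsity and Guarantees on Low Norm for Polynomial Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictor with low $\ell_1$-norm can always be sparsified. We ask the reverse question: can a polynomial classifier of fixed degree $d$ on $n$ binary features be replaced by one of the same degree with low norm?

Under any distribution with a little independent feature noise, we show that $\ell_1$-norm $2^{\mathrm{polylog}(n/\epsilon)}$ suffices to reproduce the classifier with margin one on all but an $\epsilon$ fraction of instances. For independent features we obtain a root-mean-square bound of $2^{\mathrm{polylog}(1/\epsilon)}$, independent of $n$. This reduces the known cost of integer-weight approximation of polynomial threshold functions from exponential to quasi-polynomial in $1/\epsilon$, which is optimal up to the power of the logarithm.

For the hinge loss the answer is negative. The required norm is at least exponential in a power of $1/\epsilon$ for $d=2$ and a tower for $d=3$, and the lower bound rises one level of the Ackermann hierarchy with each further degree.

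## 1 Introduction

The number of features a predictor reads and the size of its weights are two basic measures of its complexity. The first governs the cost of using the predictor. The second governs the cost of learning it by margin-based methods, and is often optimized in place of the first. Shalev-Shwartz and Srebro [20] justified one direction of this substitution. For every distribution on bounded features and every 1-Lipschitz loss, a predictor of $\ell_1$-norm $B$ can be matched within $\epsilon$ using $O(B^2/\epsilon^2)$ features. Their theorem applies equally to polynomial predictors, which are linear in the monomials.

But does a search among low-norm predictors miss good sparse ones? Representing a classifier on $n$ features exactly can require exponentially large weights. Are such weights still needed when a small error is allowed? And does the answer depend on the loss?

We answer these questions for every fixed degree. For the classification error and the ramp loss, quasi-polynomial norm suffices whenever the features carry some independent noise (Theorem 1). Together with [20], this makes sparsity and $\ell_1$-norm quasi-polynomially equivalent. For the hinge loss, no such equivalence holds even for quadratic classifiers under the uniform distribution (Theorem 3).

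The main tool is an inverse Littlewood–Offord theorem for polynomials of every degree (Theorem 2). If a polynomial is small with noticeable probability, then its leading part is close to a combination of a few polynomials with small integer coefficients, each multiplied by a polynomial of lower degree.

**Related work** For linear classifiers under the uniform distribution, Servedio [19] showed that integer weights of size $\sqrt n\,2^{\tilde O(1/\epsilon^2)}$ suffice. After an improvement in the dependence on $\epsilon$ by Diakonikolas and Servedio [6], De et al. [4] obtained $\sqrt n\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$. We claim no improvement in that case.

For $d\ge2$, the best bound we know of is due to Diakonikolas, Servedio, Tan and Wan [7]. Under the uniform distribution they obtain integer weights whose squares sum to $n^d\,2^{(d/\epsilon)^{O(d)}}$. We replace the second factor by $2^{\mathrm{polylog}(1/\epsilon)}$. Our Lemma 1 is a non-adaptive counterpart of their regularity lemma.

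The bound of [4] comes from showing that approximate low-degree Fourier coefficients (Chow parameters) determine a linear classifier. Diakonikolas and Kane [5] extended that statement to every degree, with a dimension-free but Ackermann-like dependence. We show that Ackermann-type growth is unavoidable there, so this route cannot give Theorem 1.

Inverse Littlewood–Offord theory begins with Tao and Vu [21], and quadratic versions appear in [2, 13, 16]. Theorem 2 is also a real analogue of the principle that bias implies low rank over finite fields [10]. That principle is known with polynomial bounds [12, 14], and has been extended to restricted alphabets [9]. Our proof is self-contained. It borrows the greedy selection of [21] and decoupling by repeated Cauchy–Schwarz, as in [3]. Lemma 3 is in the spirit of the weight reduction of Frank and Tardos [8].

## 2 Problem Setting

Instances are points $x\in\{\pm1\}^n$. A predictor of degree $d$ is a polynomial $q(x)=\sum_{|S|\le d}q_Sx^S$, where $x^S=\prod_{i\in S}x_i$. For a distribution $\mathcal D$ we write
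$$\|q\|_1=\sum_S|q_S|,\qquad \|q\|_{\mathcal D}=\big(\mathbb E_{\mathcal D}\,q^2\big)^{1/2}.$$
A classifier of degree $d$ is $f=\operatorname{sign}(p)$, where $p$ is such a polynomial. By perturbing the constant term, we always assume that $p$ has no zeros. On an example $(x,y)$, the hinge loss of $q$ is $(1-yq(x))_+$, and the ramp loss is the minimum of the hinge loss and 1.

Fix $\nu\in(0,1/2]$. A product distribution is *balanced* if each feature takes each value with probability at least $\nu$. A distribution is *noisy* if it is a mixture of balanced product distributions. An arbitrary distribution becomes noisy when each feature is flipped independently with probability $\nu$. The distribution used for the lower bound in [20, Theorem 2] is noisy with $\nu=1/4$.

Implicit constants depend only on $d$ and $\nu$, and $\log$ is to base 2. We also use polynomials with coefficients in $\mathbb R^N$, and write $|\cdot|$ for the maximum norm. A parameter $t$ is always an integer with $t\ge\max\{2,\log n\}$, where $n$ is the number of variables under discussion.

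A vector polynomial is *$t$-simple of degree $k$* if it equals $\sum_{j=1}^t\alpha_jG_j$, where the $\alpha_j$ are real scalars and the $G_j$ are vector polynomials of degree at most $k$ with integer coefficients bounded by $2^t$. Such a polynomial has only $t$ parameters of unbounded precision.

## 3 Guaranteed Norm Reduction

Our construction first replaces $p$ by a simple polynomial with small relative error. It then shrinks the large gaps between the scales of that polynomial's few real parameters.

**Theorem 1** *For every $d$ and $\nu$ there is a constant $C$ with the following property. Let $f$ be a classifier of degree $d$ on $n$ features, and let $0<\epsilon\le1/4$.*

*(a) If $\mathcal D$ is noisy, there is a predictor $q$ of degree $d$ with*
$$\mathbb P_{\mathcal D}[f(x)q(x)<1]\le\epsilon\qquad\text{and}\qquad\|q\|_1\le2^{\log^C(n/\epsilon)}.$$

*(b) If $\mathcal D$ is a balanced product distribution, there is a predictor $q$ of degree $d$ with*
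$$\mathbb P_{\mathcal D}[f(x)q(x)<1]\le\epsilon\qquad\text{and}\qquad\|q\|_{\mathcal D}\le2^{\log^C(1/\epsilon)}.$$

We describe two consequences before turning to the proof. Take any distribution over labeled examples whose instance marginal is noisy. Let $\mathrm{err}(S)$ be the least classification error of a degree-$d$ classifier that reads $S$ features. Let $\mathrm{ramp}(B)$ be the least ramp loss of a degree-$d$ predictor with $\ell_1$-norm at most $B$, where $B\ge1$. Then
$$\mathrm{err}\big(O(B^2/\epsilon^2)\big)\le\mathrm{ramp}(B)+\epsilon,\qquad \mathrm{ramp}\big(2^{\log^C(S/\epsilon)}\big)\le\mathrm{err}(S)+\epsilon .$$
The first inequality is [20, Theorem 1] applied to the monomials. The second is part (a) applied to the $S$ relevant features.

Next, let $\mathcal D$ be uniform, so that $\|q\|_{\mathcal D}^2=\sum_Sq_S^2$. Multiply the predictor of part (b) by $\sqrt{(n+1)^d/\epsilon}$ and round its coefficients to integers. The rounding error has second moment at most $(n+1)^d/4$, so it adds at most $\epsilon/4$ to the classification error. Hence every degree-$d$ classifier has an $\epsilon$-approximation of degree $d$ with integer weights whose squares sum to
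$$n^d\cdot2^{\mathrm{polylog}(1/\epsilon)}.$$

**Proof of Theorem 1** There are three steps. Lemma 1 isolates a small set of features, and is needed only for part (b). Lemma 2 passes to a simple polynomial. Lemma 3 bounds its parameters.

For part (a), let $t=\lceil\log(n/\epsilon)\rceil+2$, and apply Lemma 2 to $p$ with $\tau=\min_x|p(x)|$. We obtain a $t^{O(1)}$-simple polynomial $p'=\sum_j\alpha_jG_j$ with $|p'-p|\le|p|/2$ with probability at least $1-\epsilon$. Apply Lemma 3 with $\eta=1/2$ to the one-row matrices $(G_j(x))_j$. Then $q=2\sum_j\alpha_j'G_j$ satisfies $\operatorname{sign}(p')q\ge1$ wherever $p'\ne0$, and $\|q\|_1\le2^{t^{O(1)}}$.

For part (b), take $H$ and $\eta$ from Lemma 1. Expand $p$ in the monomials $x^U$ with $U\subseteq H$. Each coefficient is a polynomial in the other features, which we split by degree in the orthonormal product basis. For each $k$, let $(\psi_{k,i})_i$ be an orthonormal basis for the span of the resulting degree-$k$ components. Then
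$$p(x)=\sum_{k=0}^d\sum_i g_{k,i}(x_H)\,\psi_{k,i}(x_{H^c}),\qquad\deg g_{k,i}\le d-k .$$
The vector $g=(g_{k,i})$ has $N\le(d+1)(|H|+1)^d$ entries. Its Euclidean norm is $\|p_{H,x}\|_{\mathcal D}>0$.

Let $t$ be a sufficiently large constant multiple of $\log(1/\epsilon)$. Apply Lemma 2 on $\{\pm1\}^H$ to each block $g_k=(g_{k,i})_i$, with $\tau=\min|g|$, and stack the results. We obtain $g'=Z(x_H)\alpha$, where the integer matrix $Z(x_H)$ has $t^{O(1)}$ columns and entries at most $2^{t^{O(1)}}$. Its $k$th block of rows has degree at most $d-k$. Except with probability $(d+1)2^{-t}$, we have $|g'-g|\le2^{1-t}|g|$.

Apply Lemma 3 with accuracy $2^{-t}$, and put $g''=Z(x_H)\alpha'$. On the same event there is a scalar $\lambda=\lambda(x_H)$ with
$$\lambda|g|\ge1/2,\qquad|g''-\lambda g|\le2^{2-t}\lambda|g| .$$
The polynomial $q=\sum g''_{k,i}\psi_{k,i}$ has degree at most $d$, and $\|q\|_{\mathcal D}\le2^{t^{O(1)}}$. Given such an $x_H$, Markov's inequality shows that
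$$|q(x)-\lambda p(x)|\le\tfrac12\lambda\eta\|p_{H,x}\|_{\mathcal D}$$
except with probability $64N4^{-t}/\eta^2\le\epsilon$. By Lemma 1, we conclude that $fq\ge\eta/4$ with probability at least $1-3\epsilon$. Multiplying $q$ by $4/\eta$ and rescaling $\epsilon$ completes the proof. □

In the first lemma, proved in Appendix B, $p_{H,x}$ denotes the polynomial obtained from $p$ by fixing the features in $H$ to their values in $x$.

**Lemma 1** *Let $\mathcal D$ be a balanced product distribution, and let $p$ have degree at most $d$ and no zeros. For $0<\epsilon\le1/4$ there are a set $H$ of $\epsilon^{-O(1)}$ features and $\eta=\epsilon^{O(1)}$ such that*
$$\mathbb P\big[\,|p(x)|<\eta\|p_{H,x}\|_{\mathcal D}\big]\le\epsilon .$$

The second lemma rests on our inverse theorem. A *form* is a homogeneous multilinear polynomial. For a scalar form $Q$ and a vector form $M$, the leading part of the function $QM$ is
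$$Q\circ M=\sum_{S\cap U=\emptyset}Q_SM_U\,x^{S\cup U}.$$
Let $P$ be a vector form of degree $k$.

- $P$ is *$t$-concentrated* if $\mathbb P[\,|P+R|\le2^t\,]\ge2^{-t}$ for some polynomial $R$ of degree less than $k$.
- $P$ is *$t$-structured* if $P=\sum_{j=1}^rQ_j\circ M_j+E$ with $r\le t$. Here the $Q_j$ are scalar forms of positive degree with integer coefficients bounded by $2^t$. The $M_j$ are arbitrary forms of degree $k-\deg Q_j$, and the coefficients of $E$ are bounded by $2^t$.

For $k=0$, both notions mean $|P|\le2^t$. The following is proved in Appendix A.

**Theorem 2** *A form of degree at most $d$ that is $t$-concentrated under a balanced product distribution is $t^{O(1)}$-structured.*

We now round $E$ and treat the multipliers $M_j$ recursively. They are combined with integer coefficients $Q_j(x)$ that vary with $x$, so we must approximate all such combinations at once.

**Lemma 2** *Let $\mathcal D$ be noisy, let $\tau>0$, and let $g_1,\dots,g_r$ be vector polynomials of degree at most $d$, with $r\le t$. Write $g_z=\sum_jz_jg_j$. There are polynomials $g_j'$, each $t^{O(1)}$-simple of degree $\deg g_j$ and zero if $g_j=0$, such that with probability at least $1-2^{-t}$,*
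$$|g_z'(x)-g_z(x)|\le2^{-t}\big(|g_z(x)|+\tau\big)\qquad\text{for all }z\in\mathbb Z^r\text{ with }|z|\le2^t .$$

**Proof** We use induction on the largest degree $k$, starting from the case in which all $g_j$ vanish. Let $\gamma=2^{-t-1}(2^{t+1}+1)^{-t}$. For each admissible $z$, let $\tau_z$ be the least number with $\mathbb P[|g_z|+\tau\le\tau_z]\ge\gamma$. By a union bound, with probability at least $1-2^{-t-1}$,
$$\tau_z\le|g_z(x)|+\tau\qquad\text{for all }z.\tag{1}$$

Let $P_j$ and $P_z$ be the degree-$k$ parts of $g_j$ and $g_z$. The form $P_z/\tau_z$ is $O(t^2)$-concentrated under some product component of $\mathcal D$. By Theorem 2 it is $t^{O(1)}$-structured. Among these forms, choose a basis $B_1,\dots,B_s$ of $\operatorname{span}\{P_j\}$ with maximal volume. By Cramer's rule, every $P_z/\tau_z$ has coordinates in $[-1,1]$ in this basis.

Write $B_i=\sum_lQ_{il}\circ M_{il}+E_i$ and $P_j=\sum_ic_{ji}B_i$. Then $|\sum_jz_jc_{ji}|\le\tau_z$, and
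$$g_j=\sum_{i,l}Q_{il}\cdot(c_{ji}M_{il})+R_j+\sum_ic_{ji}E_i,\qquad\deg R_j<k.\tag{2}$$
If $\deg g_j<k$, then all $c_{ji}$ vanish and $R_j=g_j$.

Apply the induction hypothesis to the family of all $c_{ji}M_{il}$ and $R_j$, with a larger parameter $t'$. Round the coefficients of each $E_i$ to multiples of $2^{-t'}$. Substituting the results in (2) defines $g_j'$, which is $(t')^{O(1)}$-simple of the required degree.

The last sum in (2) contributes at most $K\tau_z$ to $|g_z(x)|$, where $K=2^{t^{O(1)}}$ does not depend on $t'$. The rest of $g_z(x)$ is a combination of the new family with integer coefficients $z_jQ_{il}(x)$ and $z_j$. These are at most $2^{t'}$ when $t'$ is a large enough power of $t$. So, except with probability $2^{-t'}$, for all $z$,
$$|g_z'(x)-g_z(x)|\le2^{-t'}\big(|g_z(x)|+K\tau_z+\tau\big)+tn^k2^{-t'}\tau_z .$$
Combining this with (1), some $t'=t^{O(1)}$ gives the claim. □

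**Lemma 3** *Let $\alpha\in\mathbb R^r$, $K\ge1$ and $0<\eta\le1/2$. There is $\alpha'$ with $|\alpha'|\le(rK/\eta)^{O(r^2)}$ and the following property. For every integer matrix $Z$ with entries bounded by $K$ and $Z\alpha\ne0$, some $\lambda>0$ satisfies*
$$\lambda|Z\alpha|\ge1,\qquad|Z\alpha'-\lambda Z\alpha|\le\eta\lambda|Z\alpha| .$$

**Proof** Assume $\alpha\neq0$. Choose $z_1,\dots,z_r$ in turn, where $z_i$ minimizes $|\langle\alpha,z\rangle|$ over the integer points of $[-K,K]^r$ outside the span of its predecessors. The minima $\mu_i$ are nondecreasing. Every integer point of the box is $z=\sum_ic_iz_i$ with $|c_i|\le L=(rK)^r$, by Cramer's rule. Moreover, $c_i\ne0$ implies $|\langle\alpha,z\rangle|\ge\mu_i$.

Let $\Gamma=rL/\eta$, and let $i_0$ be the first index with $\mu_{i_0}>0$. Set $\lambda_i=1/\mu_{i_0}$ for $i\le i_0$, and $\lambda_{i+1}=\lambda_i\min\{1,\Gamma\mu_i/\mu_{i+1}\}$ for $i\ge i_0$. From $i_0$ on, the numbers $u_i=\lambda_i\mu_i$ start at 1 and grow by the factors $\min\{\mu_{i+1}/\mu_i,\Gamma\}$. Define $\alpha'$ by $\langle\alpha',z_i\rangle=\lambda_i\langle\alpha,z_i\rangle$. Expanding the unit vectors gives $|\alpha'|\le rL\Gamma^r$.

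Given $Z$, let $I$ be the largest index used in the expansion of any row, and let $\lambda=\lambda_I$. Then $\lambda|Z\alpha|\ge u_I\ge1$. For each row $z$,
$$\langle\alpha',z\rangle-\lambda\langle\alpha,z\rangle=\sum_{i\le I}c_i(\lambda_i-\lambda_I)\langle\alpha,z_i\rangle .$$
A term is nonzero only if $\lambda_i>\lambda_I$, and then $u_i\le u_I/\Gamma$. The sum is therefore at most $rLu_I/\Gamma=\eta u_I$ in absolute value. □

## 4 Tightness and Extreme Examples

The bounds in Theorem 1 cannot be made polynomial. For every fixed $d$, there are degree-$d$ classifiers on $n$ features whose exact degree-$d$ integer representations need weight $n^{\Omega(n^d)}$. This is due to Håstad [11] for $d=1$ and to Podolskii [18] in general.

Take the uniform distribution and $\epsilon=2^{-n-1}$. The margin condition must then hold everywhere, and rounding $(n+1)^dq$ gives an exact integer representation. So both norms must be at least $2^{\Omega(\log^d(1/\epsilon)\log\log(1/\epsilon))}$. In particular, $C$ must exceed $d$.

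The remaining examples use *selectors*. A list of $m+1$ selectors consists of $s_j=(a_j+b_j)/2\in\{0,\pm1\}$ for $j\le m$, followed by a single feature $s_{m+1}$. The *comparison function* is the value of the first nonzero selector. It is the linear classifier $\operatorname{sign}\sum_j2^{-j}s_j$ on $2m+1$ features.

### 4.1 The noise cannot be omitted

For each $j\le m+1$, consider the points with $s_j=1$ and $s_i=-1$ for $i>j$, in which the earlier pairs $(a_i,b_i)$ are either all $(1,-1)$ or all $(-1,1)$. Include their negations, and let $\mathcal D$ be uniform on these at most $4m+4$ points.

If $\epsilon<1/(4m+4)$, a linear predictor meeting the margin condition for the comparison function has margin one at all of them. Let $r_i$ be its total weight on the features of $s_i$. Averaging the constraints for $j$ gives $r_j\ge1+\sum_{i>j}r_i$. Hence its $\ell_1$-norm is at least $2^m$.

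### 4.2 Sparsity does not guarantee low norm for the hinge loss

The theorem of [20] treats all Lipschitz losses alike. Its converse does not. Define
$$A_1(k)=k+1,\qquad A_d(0)=1,\qquad A_d(k+1)=A_d(k)+A_{d-1}\big(\lfloor A_d(k)/2\rfloor\big).$$
This is an Ackermann-type hierarchy. We have $A_2(k)\ge1.5^k$, and $A_3(k)$ is a tower of height $k-O(1)$.

**Theorem 3** *For all $d\ge1$ and $k\ge0$ there is a classifier $f$ of degree $d$, on at most $(2d+7)A_d(k)$ features, with the following property under the uniform distribution. Every predictor $q$ of degree $d$ with $\mathbb E(1-fq)_+\le4^{-k-5}$ satisfies*
$$\|q\|_1\ge\|q\|_{\mathcal D}\ge\mathbb E|q|\ge2^{A_d(k)+1}.$$

Thus hinge loss $\epsilon$ can require norm $2^{\Omega(\epsilon^{-0.29})}$ for quadratic classifiers, and a tower of height $\Omega(\log(1/\epsilon))$ for cubic ones. In each case the norm is also exponential in the number of features.

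**Proof** Let $\epsilon=4^{-k-5}$. We define the classifier, reduce to symmetric predictors, and then bound the norm by induction on $d$.

**The classifier:** We construct a polynomial $p_{d,k}$ without zeros. Its features fall into $d$ groups, and each monomial contains exactly one feature from each group. For $d=1$, take the comparison function with $m=k+4$.

For $d\ge2$, take $k+1$ selectors and polynomials $p_1,\dots,p_{k+1}$ on disjoint blocks of new features. Here $p_{k+1}$ is a copy of $p_{d-1,0}$, and $p_j$ is a copy of $p_{d-1,\lfloor A_d(k-j)/2\rfloor}$ for $j\le k$. Let $f_j=\operatorname{sign}p_j$, and set
$$p_{d,k}=\sum_jK_js_jp_j .$$
The positive constants $K_j$ decrease so quickly that $f=\operatorname{sign}p_{d,k}$ equals $s_jf_j$ for the first nonzero selector $s_j$. The selectors form one group, and the corresponding groups of the blocks are merged.

For $d=1$ there are $2k+9\le9A_1(k)$ features. For $d\ge2$, induction and the recurrence give at most $2k+1+(2d+5)A_d(k)\le(2d+7)A_d(k)$ features.

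**Symmetric predictors:** Negating all selector features negates $f$. Swapping $a_j$ and $b_j$ preserves $f$. So does negating the features of $s_j$ together with one group of block $j$. Average $q$, with the appropriate signs, over the group these maps generate. By convexity, neither its loss nor $\mathbb E|q|$ increases.

A surviving monomial has odd degree in the features of some $s_j$. It must then meet each of the $d-1$ groups of block $j$, which exhausts its degree. Hence we may assume $q=\sum_js_jr_j$, where $r_j$ has degree at most $d-1$ and depends only on block $j$.

**The norm:** For $d=1$ we have $\epsilon=2^{-n-1}$, so $fq\ge1/2$ everywhere. This forces $r_j\ge\frac12+\sum_{i>j}r_i$. Hence $r_1\ge2^{k+3}$ and $\mathbb E|q|\ge r_1/2\ge2^{k+2}$.

For $d\ge2$, let $q_j=\sum_{i\ge j}s_ir_i$. We show by downward induction that
$$\mathbb E|q_j|\ge2^{A_d(k+1-j)+1}.$$
The last selector is the first nonzero one with probability $2^{-k}$. So $r_{k+1}$ has hinge loss at most $4^{-5}$ for $f_{k+1}$, which gives the case $j=k+1$.

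Now let $j\le k$, $\mu=A_d(k-j)$ and $M=2^{\mu+1}$. With probability $2^{-j}$ the first nonzero selector is $s_j$. On this event $fq=f_jr_j+\xi$, where $\xi=s_jf_jq_{j+1}$. Given block $j$, the variable $\xi$ is symmetric and $\mathbb E|\xi|\ge M$. Symmetry and Jensen's inequality give
$$\epsilon\ge2^{-j-1}\,\mathbb E(M-f_jr_j)_+ .$$
Thus $r_j/M$ has hinge loss at most $2^{j-\mu}\epsilon\le4^{-\lfloor\mu/2\rfloor-5}$ for $f_j$. Since $q_{j+1}$ has mean zero and is independent of $s_jr_j$, the result for degree $d-1$ yields
$$\mathbb E|q_j|\ge\tfrac12\mathbb E|r_j|\ge M\,2^{A_{d-1}(\lfloor\mu/2\rfloor)}=2^{A_d(k+1-j)+1}.\qquad\square$$

### 4.3 Recovering a classifier from its Chow parameters

Under the uniform distribution, let $\chi(g)$ be the vector of Fourier coefficients of $g$ of degree at most $d$. Diakonikolas and Kane [5] showed that some $\delta(\epsilon,d)>0$ has the following property: if $f$ is a degree-$d$ classifier, $|g|\le1$ and $\|\chi(f)-\chi(g)\|_2\le\delta$, then $\mathbb E|f-g|\le\epsilon$.

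**Corollary 1** *Any such $\delta$ satisfies $\delta(4^{-k-5},d)<2^{-A_d(k)}$.*

**Proof** Take $f$ from Theorem 3 and $B=2^{A_d(k)}$. By the minimax theorem, with $w$ ranging over functions into $[0,1]$,
$$4^{-k-5}<\min_{\|q\|_{\mathcal D}\le B}\max_w\mathbb E[w(1-fq)]=\max_w\big(\mathbb Ew-B\|\chi(wf)\|_2\big).$$
For a maximizing $w$, let $g=(1-w)f$. Then $\mathbb E|f-g|>4^{-k-5}$ and $\|\chi(f)-\chi(g)\|_2\le1/B$. □

## 5 Discussion

How faithfully does the $\ell_1$-norm stand in for sparsity? For polynomial predictors on noisy features, the two are quasi-polynomially equivalent under the ramp loss. Under the hinge loss they can be exponentially far apart, even under the uniform distribution. The reason is that the hinge loss charges rare mistakes by their size. Large weights at one scale therefore force very high accuracy at the next.

Several questions remain. We have not determined the best exponent $C$, and the one our proof gives grows rapidly with $d$. We have not proved an upper bound for the hinge loss at the same level of the hierarchy as Theorem 3. Finally, our construction uses the distribution, unlike the sparsification procedure of [20], and we make no claim about its running time.

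## A Proof of the Inverse Theorem

Fix a balanced product distribution. In this appendix, "concentrated" and "structured" refer to a parameter $t^{O(1)}$. All inductions have depth bounded in terms of $d$, so the exponents remain constant.

For a form $P$ and a set $S$, define the *slice* $\partial_SP=\sum_{U\cap S=\emptyset}P_{S\cup U}\,x^U$. We use four facts.

**(F1)** A signed sum of $t^{O(1)}$ structured forms of the same degree is structured.

**(F2)** A form whose monomials all meet a set $V$ of $t^{O(1)}$ features is structured. Indeed, it can be written as $\sum_{i\in V}x_i\circ M_i$.

**(F3)** A concentrated form plus a structured form of the same degree is concentrated. To see this, note that the vector $(Q_j(x))_j$ takes at most $2^{t^{O(1)}}$ values. Restrict the event of concentration to its most likely value $z$. There $Q_j\circ M_j$ agrees with $(Q_j\circ M_j-Q_jM_j)+z_jM_j$, which has lower degree, and $|E(x)|\le2^{t^{O(1)}}$. In particular, structured forms are concentrated.

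**(F4)** Let $Q$ be a form of degree $m$ with integer coefficients bounded by $2^{t^{O(1)}}$. If $|S|<m$, then $\partial_S(Q\circ M)$ is structured. If $|S|=m$, then $\partial_S(Q\circ M)-Q_SM$ is structured. Both follow from (F2), because $\partial_S(Q\circ M)$ agrees with $\sum_{U\subseteq S}\partial_UQ\circ\partial_{S\setminus U}M$ on all monomials disjoint from $S$.

The first lemma relates each slice to slices that meet one small set.

**Lemma 4** *Let $P$ be a $t$-concentrated form of degree $k$, and let $1\le m\le k$. There is a set $J$ of $O(t)$ features such that, for every $m$-set $S$ disjoint from $J$, some form*
$$\partial_SP-\sum_{U\subseteq J\cup S,\ |U|=m,\ U\ne S}c_U\,\partial_UP,\qquad c_U\in\{0,\pm1\},\tag{3}$$
*is concentrated.*

**Proof** Let $L=\lceil2^{m+1}t/\nu^m\rceil$. We show that among any disjoint $m$-sets $S_1,\dots,S_L$, some $S_j$ satisfies the conclusion with $J=S_1\cup\dots\cup S_{j-1}$, for a parameter $t^{O(1)}$ that does not depend on the sets. The lemma follows by adding violating sets to $J$ one at a time, since this process stops before $L$ steps.

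Write $S_j=\{v_{j1},\dots,v_{jm}\}$, and form the groups $V_a=\{v_{ja}:j\le L\}$ for $a\le m$. Let $w$ denote the remaining features. Let $A=\{|P+R|\le2^t\}$ be the event of concentration.

Draw $w$, and draw two copies $y_a^0,y_a^1$ of the features of each $V_a$. The two copies of $v_{ja}$ are independent if $j\le i$ and identical if $j>i$. Let $\beta_i$ be the probability that all $2^m$ corners $(y_1^{\omega_1},\dots,y_m^{\omega_m},w)$ lie in $A$. Applying Cauchy–Schwarz $m$ times gives $\beta_L\ge2^{-2^mt}$. Since $\beta_0\le1$, some $j$ satisfies
$$\beta_j\ge(1-\nu^m/2)\,\beta_{j-1}.\tag{4}$$

Consider a bit with probabilities $\pi_+,\pi_-$. The law of two independent copies is $\sigma+\Delta_{\ne}$, and the law of two identical copies is $\sigma+\Delta_=$. Here $\sigma$ gives mass $\pi_b^2$ to $(b,b)$. The measure $\Delta_{\ne}$ gives mass $\pi_+\pi_-$ to each unequal pair, and $\Delta_=$ gives that mass to each equal pair. Use these decompositions at the features of $S_j$ to expand each of $\beta_j$ and $\beta_{j-1}$ into $2^m$ terms.

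Replacing $\Delta_{\ne}$ by $\Delta_=$ in one group $a$ cannot decrease a term. Indeed, fix everything except the features $v_{ia}$ with $i\le j$. The corner event then has indicator $G(y_a^0)G(y_a^1)$. Averaging over $i<j$ leaves $h(b)h(b')$, where $b,b'$ are the copies of $v_{ja}$, and $2h(1)h(-1)\le h(1)^2+h(-1)^2$.

This argument applies at every index, so the $\beta_i$ are nonincreasing. It also gives $\beta_{j-1}-\beta_j\ge I_=-I_{\ne}$, where $I_=$ and $I_{\ne}$ are the terms that use $\sigma$ in no group. Since $\pi_+\pi_-\ge\nu\pi_b$, we have $I_=\ge\nu^m\beta_{j-1}$. By (4),
$$I_{\ne}\ge\nu^m\beta_{j-1}/2\ge2^{-O(t)}.$$
We can therefore fix copies that differ throughout $S_j$, agree on all later sets, and have all corners in $A$ with probability $2^{-O(t)}$ over $w$.

Take the alternating sum of $P+R$ over the corners, and divide by $2^m$. This polynomial in $w$ is bounded by $2^t$ with probability $2^{-O(t)}$. Monomials missing any group cancel, so its degree is at most $k-m$. Put $u=(y^0-y^1)/2$, which has entries in $\{0,\pm1\}$. The part of degree $k-m$ is
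$$\sum_{i_1\in V_1,\dots,i_m\in V_m}u_{i_1}\cdots u_{i_m}\,\partial_{\{i_1,\dots,i_m\}}P,$$
with the monomials that meet $\bigcup_aV_a$ deleted. By (F2) and (F3), the displayed form is concentrated. Its coefficient on $\partial_{S_j}P$ is $\pm1$, and it uses only subsets of $S_1\cup\dots\cup S_j$. Up to sign, it is of the form (3). □

**Lemma 5** *Assume Theorem 2 in degrees below $k$. Let $P$ be a form of degree $k$, let $0\le m\le k$, and suppose that $\partial_UP$ is concentrated whenever $|U|<m$. Then there are $t^{O(1)}$ forms $M_j$ of degree $k-m$, and integers $|c_j(S)|\le t^{O(1)}$, such that $\partial_SP-\sum_jc_j(S)M_j$ is structured for every $m$-set $S$.*

**Proof** We use induction on $m$. For $m=0$, take $M_1=P$. For $m\ge1$, the form $P$ is concentrated, so Lemma 4 gives a set $J$ of $t^{O(1)}$ features.

For each $i\in J$, apply the induction hypothesis to $\partial_{\{i\}}P$ with $m-1$ in place of $m$. Pooling the resulting forms $M_j$ proves the claim for every $S$ that meets $J$.

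If $S$ misses $J$, the form (3) is concentrated and has degree below $k$, so it is structured. Each of the $t^{O(1)}$ sets $U$ in (3) meets $J$. Substituting their representations and using (F1) completes the proof. □

**Proof of Theorem 2** We use induction on the degree $k$. The case $k=0$ holds by definition. Given a concentrated form $P$, we construct $P_0=P,P_1,\dots,P_k$ so that $P-P_m$ is structured and $\partial_UP_m$ is structured whenever $1\le|U|\le m$.

Suppose $P_{m-1}$ has been constructed. By (F3), it satisfies the hypothesis of Lemma 5. Take $M_j$ and $c_j(S)$ from that lemma, and set
$$Q_j=\sum_{|S|=m}c_j(S)\,x^S,\qquad P_m=P_{m-1}-\sum_jQ_j\circ M_j .$$
Then $P-P_m$ is structured. By (F4), the slices with $1\le|U|<m$ remain structured. For $|S|=m$, (F4) shows that $\partial_SP_m$ differs from $\partial_SP_{m-1}-\sum_jc_j(S)M_j$ by a structured form, so it too is structured.

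Finally, the coefficients of $P_k$ are its slices of degree zero. They are structured, so they are bounded by $2^{t^{O(1)}}$. Hence $P=(P-P_k)+P_k$ is structured. □

## B Proof of Lemma 1

Write $\|\cdot\|$ for $\|\cdot\|_{\mathcal D}$, and let $\mathrm{Inf}_i(q)=\mathbb E\operatorname{Var}_{x_i}q$. For $q$ of degree at most $d$ we have $\sum_i\mathrm{Inf}_i(q)\le d\|q\|^2$. We use the following published facts.

- **Hypercontractivity** [17, Chapter 10]. We have $\mathbb Eq^4\le(9/\nu)^d\|q\|^4$. If $x'$ keeps each coordinate of $x$ independently with probability $\rho\le\nu$ and resamples it otherwise, then $\mathbb P[x,x'\in X]\le\mathbb P[X]^{2/(1+\rho/\nu)}$ for every set $X$.
- **Invariance** [15, Theorem 2.1]. If all influences are at most $\kappa\operatorname{Var}q$, then replacing the standardized features by independent standard Gaussians changes the distribution function of $q$ by $O(\kappa^{1/(8d)})$.
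- **Gaussian anti-concentration** [1]. A degree-$d$ polynomial of Gaussians with second moment 1 lies in $[-a,a]$ with probability $O(a^{1/d})$.

Let $\theta=\epsilon^{8d+1}$. Call $i\notin H$ *influential at $(H,x)$* if $\mathrm{Inf}_i(p_{H,x})>\theta\|p_{H,x}\|^2$.

**One enlargement:** Given $H$ and $\gamma\in(0,1)$, we find $H'\supseteq H$ with $O((\gamma\theta)^{-2})$ new features such that the following event has probability at most $\gamma$: some feature is influential at $(H,x)$, but no feature of $H'$ is.

Label each $x$ that has an influential feature by one such feature. Let $\mu=c(\gamma\theta)^2$ for a small constant $c$, and add to $H$ all labels of probability at least $\mu$. Suppose the other labels have total probability above $\gamma$. Grouping them gives $L\ge\gamma/(4\mu)$ events $X_1,\dots,X_L$ with disjoint label sets, each of probability at least $\mu$.

Let $m=\lceil(2/\nu)\ln(1/\mu)\rceil$. Draw independent instances $x^1,\dots,x^m$ and a uniform map $h:[n]\to[m]$. For $z\in[m]^m$, define the point $x(z)$ by $x(z)_i=x_i^{z_{h(i)}}$. If $z$ and $z'$ agree in $\rho m$ positions, then $x(z)$ and $x(z')$ are correlated as above with parameter $\rho$. Hence
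$$\mathbb P[x(z),x(z')\in X_l]\le\mathbb P[X_l]^2\mu^{-2\rho/\nu}\le\mathbb P[X_l]^2e^{\rho m},$$
where the first inequality is trivial if $\rho>\nu$. For independent uniform $z,z'$ we have $\mathbb Ee^{\rho m}\le e^{e-1}<6$. By the second moment method, each $X_l$ contains some $x(z)$ with probability at least $1/6$.

So some outcome contains at least $L/6$ points $x(z_a)$ with distinct labels $i_a$. Consider the square matrix
$$\Pi_{ab}=\frac{\mathrm{Inf}_{i_b}(p_{H,x(z_a)})}{d\,\|p_{H,x(z_a)}\|^2}.$$
It is nonnegative with row sums at most 1. Its eigenvalues thus lie in the unit disc, and its trace is at most its rank. Its diagonal entries exceed $\theta/d$. Each numerator is a polynomial of degree at most $2d$ in the $m^2$ indicators that describe $z_a$, so the rank is at most $(m^2+1)^{2d}$. Therefore
$$\frac{\gamma\theta}{24d\mu}\le(m^2+1)^{2d},$$
which is false when $c$ is small enough.

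**Repeated enlargement:** Let $H_0=\emptyset$ and $H_{j+1}=H_j'$. Call round $j$ *active* if $H_{j+1}$ contains a feature influential at $(H_j,x)$. This event depends only on $x_{H_j}$.

Condition on $x_{H_j}$, and scale $p$ so that $q=p_{H_j,x}$ has norm 1. Let $F$ be the event that the $b=\lceil2d/\theta\rceil$ rounds starting at $j$ are all active. For $l\ge j$ and $i\notin H_l$, the conditional mean of $\mathrm{Inf}_i(p_{H_l,x})$ is $\mathrm{Inf}_i(q)$. Hence
$$d\ge\sum_{l=j}^{j+b-1}\ \sum_{i\in H_{l+1}\setminus H_l}\mathbb E\,\mathrm{Inf}_i(p_{H_l,x})\ge\theta\sum_{l=j}^{j+b-1}\mathbb E\big[q^2\mathbf 1_{l\text{ active}}\big]\ge\theta b\,\mathbb E[q^2\mathbf 1_F].$$
It follows that $\mathbb E[q^2\mathbf 1_{F^c}]\ge1/2$. By Cauchy–Schwarz, $\mathbb P[F^c]\ge(\nu/9)^d/4$.

Thus, for some $T=O(b\log(1/\epsilon))$, one of the first $T$ rounds is inactive except with probability $\epsilon$. Take $\gamma=\epsilon/T$ and $H=H_T$, so that $|H|=\epsilon^{-O(1)}$. Except with probability $2\epsilon$, there is then a first $j<T$ at which $(H_j,x)$ has no influential feature.

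**Anti-concentration:** Condition on this $j$ and on $x_{H_j}$, which determines whether $j$ is the first such index. Again scale so that $q=p_{H_j,x}$ has norm 1.

If $\operatorname{Var}q\le\epsilon$, Chebyshev's inequality gives $\mathbb P[|q|\le\epsilon^d]=O(\epsilon)$. Otherwise all influences are at most $\epsilon^{8d}\operatorname{Var}q$, and invariance together with Gaussian anti-concentration gives the same bound. By Markov's inequality, $\|p_{H,x}\|^2\le1/\epsilon$ except with probability $\epsilon$. Altogether,
$$\mathbb P\big[\,|p(x)|<\epsilon^{d+1}\|p_{H,x}\|\,\big]=O(\epsilon).$$
Rescaling $\epsilon$ by a constant proves the lemma. □
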